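\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\vsub}{\underline{v}}
\newcommand{\vsup}{\overline{v}}

\title{A short proof of the Bellman-Isaacs characterization for a reinsurance game with continuous Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
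We revisit the zero-sum reinsurance game of Enzi and Thonhauser in the classical risk model. Under a continuity condition on the Hamiltonians, we give a short proof that its upper and lower values satisfy the dynamic programming principle and are the unique continuous viscosity solutions of the Bellman-Isaacs equations with their boundary values. The proof applies Perron's method to finite minima of smooth functions, and it also shows that the two values coincide. The condition holds for proportional reinsurance and for the excess of loss models of the original paper. It is not among the hypotheses stated there, but an example shows that the characterization is false without a condition of this kind.

\section{Introduction}
The value of a stochastic differential game is usually characterized in three steps: one proves that it is continuous, establishes a dynamic programming principle, and deduces a Bellman-Isaacs equation. This programme goes back to \citet{FS}. It was carried out for jump diffusions by \citet{BHL} and \citet{Biswas}. Its most delicate part is the second step, in which nearly optimal strategies have to be shifted in time and pasted together.

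In insurance, \citet{TZ} studied a game between two companies that buy reinsurance and compete over the difference of their surpluses. \citet{ET} posed such a game for compound Poisson surplus processes. Their main result (Theorems 3.1, 4.1 and 4.2 there) says that the lower and upper values satisfy the dynamic programming principle and are viscosity solutions of the associated equations, for which comparison holds. Their proof follows the three steps above.

A different route is the stochastic version of the Perron method of \citet{Ishii}, see \citet{BS} for control problems and \citet{Sirbu14} for games. \citet{Rokhlin} adapted it to exit problems, assuming a comparison result, and \citet{LY} applied it to reinsurance. Closest to our argument is the asymptotic Perron method of \citet{Sirbu15}, which treats diffusion games on a finite horizon by means of feedback on a time grid in the style of \citet{KS}.

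We follow that scheme with a more elementary class of semisolutions: minima of finitely many smooth functions, each of which carries one constant action. Similar objects underlie the patchy feedbacks of \citet{AB} and \citet{BP}. Membership in the class is a pointwise inequality, so the Perron step involves no probability, and Dynkin's formula is used only once. A comparison argument, which uniqueness requires anyway, then gives continuity, the dynamic programming principle and the viscosity property together. There is no preliminary continuity estimate, no pasting of nearly optimal strategies and no approximation of stopping times. We also obtain that the game has a value, and the stopping times may be unbounded.

Our result, Theorem~\ref{thm:main}, has one hypothesis that \citet{ET} do not state, the continuity condition (C) below. Some addition is unavoidable, because their Lemma~3.2 and Theorem~4.1 fail in the example of Section~\ref{sec:counter}. Their proof uses that the operator is continuous in the state, which means that the retained claims have no atoms in $(0,b-a)$, where $[a,b]$ is the state interval. Condition (C) holds whenever there are no atoms in $(0,b-a]$. It also holds in their excess of loss examples, which do have atoms. We do not decide whether the dynamic programming principle or the comparison theorem, taken alone, remains true without (C).

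Section 2 describes the game and states (C). Section 3 bounds the values from above and below, and Section 4 shows that the bounds agree under (C). Section 5 verifies (C) for the usual contracts and gives the counterexample.

\section{Model setup}
\subsection{The insurance model}
For $i=1,2$, the claims of insurer $i$ arrive at the jump times $T^i_j$ of a Poisson process $N^i$ with intensity $\lambda_i>0$. Their sizes $Y^i_j$ are copies of a positive random variable $Y^i$ with continuous distribution function. All these objects are independent, and $\{\mathcal F_t\}_{t\ge0}$ is the completed filtration generated by the claims.

The action set $A_i$ is a compact subset of $[-\infty,\infty]$. An action $u\in A_i$ yields the net premium rate $c_i(u)\in\R$ and leaves the insurer with the part $r(y,u)\in[0,y]$ of a claim $y$. The functions $c_i$ and $r(y,\cdot)$ are continuous, and $r(\cdot,u)$ is nondecreasing. The set $\mathcal U_i$ of controls consists of the predictable $A_i$-valued processes $u_i=(u^i_t)_{t\ge0}$. The difference of the two surpluses is
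\[
X_t=x+\int_0^t\bigl(c_1(u^1_s)-c_2(u^2_s)\bigr)\diff s-\sum_{j=1}^{N^1_t}r(Y^1_j,u^1_{T^1_j})+\sum_{j=1}^{N^2_t}r(Y^2_j,u^2_{T^2_j}).
\]
We say that two controls \emph{agree on} $[0,t]$ if they are equal $\diff s\otimes\mathbb P$-a.e.\ there. By the compensation formula they are then a.s.\ equal at all claim times in $[0,t]$, so they produce the same path up to time $t$.

\subsection{The game}
Fix $a<b$ and $\delta>0$, and let $\tau=\inf\{t>0:X_t\notin[a,b]\}$. The running reward $\zeta:[a,b]\to\R$ is Lipschitz. The exit reward $h:\R\to\R$ is nondecreasing, Lipschitz on $\R\setminus(a,b)$, and satisfies $\E|h(a-Y^1)|+\E|h(b+Y^2)|<\infty$. For a stopping time $T\le\infty$ and a bounded Borel function $g$ on $[a,b]$, put
\begin{multline*}
J_T^{u_1u_2}(x;g)=\E\Bigl[\int_0^{T\wedge\tau}e^{-\delta t}\zeta(X_t)\diff t\\
+e^{-\delta T}g(X_T)\ind{T<\tau}+e^{-\delta\tau}h(X_\tau)\ind{\tau\le T}\Bigr],
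\end{multline*}
where terms discounted over an infinite time are zero. The expectation exists, since $e^{-\delta\tau}|h(X_\tau)|$ is at most the integrable variable
\begin{equation}\label{eq:dom}
|h(a)|+|h(b)|+\sum_je^{-\delta T^1_j}|h(a-Y^1_j)|+\sum_je^{-\delta T^2_j}|h(b+Y^2_j)|.
\end{equation}
For $T=\infty$ the function $g$ plays no role, and we get the payoff $J^{u_1u_2}(x)$.

\begin{definition}
A \emph{strategy} of player 1 is a map $\alpha:\mathcal U_2\to\mathcal U_1$ which, for every $t$, sends controls that agree on $[0,t]$ to controls that agree on $[0,t]$. These maps form the set $\Gamma$. The set $\Delta$ of strategies $\beta:\mathcal U_1\to\mathcal U_2$ is defined in the same way.
\end{definition}

This is the notion of \citet{FS}, and we read Definition~2.1 of \citet{ET}, which is based on it, in this sense. The lower and upper values are
\[
\underline V(x)=\inf_{\beta\in\Delta}\sup_{u_1\in\mathcal U_1}J^{u_1\beta(u_1)}(x),\qquad
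\overline V(x)=\sup_{\alpha\in\Gamma}\inf_{u_2\in\mathcal U_2}J^{\alpha(u_2)u_2}(x).
\]
As in that paper, the game starts at some $x\in(a,b)$. The process may visit $a$ or $b$ before $\tau$, and the same formulas define $\underline V$ and $\overline V$ there.

\subsection{The Bellman-Isaacs equations}
Set $\lambda=\lambda_1+\lambda_2$ and $\kappa=\delta+\lambda$. \emph{Every function on $[a,b]$ is extended by $h$ outside $[a,b]$.} Smoothness, semicontinuity and neighbourhoods are understood relative to $[a,b]$. For smooth $\varphi$ let
\begin{align*}
\mathcal G\varphi(x,u_1,u_2)={}&\bigl(c_1(u_1)-c_2(u_2)\bigr)\varphi'(x)-\kappa\varphi(x)+\zeta(x)\\
&+\lambda_1\E\varphi(x-r(Y^1,u_1))+\lambda_2\E\varphi(x+r(Y^2,u_2)).
\end{align*}
This function is bounded on $[a,b]\times A_1\times A_2$. The operator $\mathcal L$ of \citet{ET} is the same, except that a jump landing exactly on $a$ or $b$ is evaluated with $h$. The lower and upper equations on $(a,b)$ are
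\begin{equation}\label{eq:BI}
\sup_{u_1\in A_1}\inf_{u_2\in A_2}\mathcal Lv(x,u_1,u_2)=0,\qquad
\inf_{u_2\in A_2}\sup_{u_1\in A_1}\mathcal Lv(x,u_1,u_2)=0.
\end{equation}
The two actions enter through separate summands, so both left-hand sides have the same value, which we call $\mathcal Iv(x)$. A function $v$ is a \emph{viscosity subsolution} if $\mathcal I\varphi(x)\ge0$ whenever $x\in(a,b)$, $\varphi$ is smooth, $\varphi\ge v$ and $\varphi(x)=v(x)$. For a \emph{supersolution} both inequalities are reversed, and a \emph{solution} is both.

An extended function may jump at $a$ and $b$, so we allow a small error in the landing point of a claim. The claims of player 1 land in $R_1=(-\infty,b]$ and those of player 2 in $R_2=[a,\infty)$. For $f$ bounded on $[a,b]$, $\eta>0$ and $z\in R_i$, let $f_i^{\eta}(z)$ and $f_i^{-\eta}(z)$ be the supremum and the infimum of $f$ over the \emph{window} $\{z'\in R_i:|z'-z|<\eta\}$. These functions are semicontinuous on $R_i$ and differ from $h$ by bounded amounts. Define the Hamiltonians
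\begin{align*}
H_1^{\pm\eta}(x,p,f)&=\sup_{u\in A_1}\bigl\{c_1(u)p+\lambda_1\E f_1^{\pm\eta}(x-r(Y^1,u))\bigr\},\\
H_2^{\pm\eta}(x,p,f)&=\inf_{u\in A_2}\bigl\{-c_2(u)p+\lambda_2\E f_2^{\pm\eta}(x+r(Y^2,u))\bigr\},
\end{align*}
and $H^{\pm\eta}=\zeta(x)+H_1^{\pm\eta}+H_2^{\pm\eta}$. They are nondecreasing in $f$ and in the superscript, and uniformly Lipschitz in $p$. Since $h(a-)=h(a)$ and $h(b+)=h(b)$, we have for $x\in(a,b)$
\begin{equation}\label{eq:between}
H^{-\eta}(x,\varphi'(x),\varphi)\le\mathcal I\varphi(x)+\kappa\varphi(x)\le H^{\eta}(x,\varphi'(x),\varphi).
\end{equation}
Our continuity condition asks that small errors have a small effect.
\begin{enumerate}
\item[(C)] For every $f\in C[a,b]$,
\[
\lim_{\eta\downarrow0}\ \sup_{p\in\R}\bigl(H_i^{\eta}(x,p,f)-H_i^{-\eta}(x,p,f)\bigr)=0,
\]
for $i=1$ and each $x\in(a,b]$, and for $i=2$ and each $x\in[a,b)$.
\end{enumerate}

\begin{remark}\label{rem:sym}
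Replace $X$ by $-X$, exchange the players, and replace every function $f$ of the state, including $h$ and $\zeta$, by $-f(-\,\cdot)$. This gives a game of the same type and preserves (C). It exchanges upper with lower values and subsolutions with supersolutions. Hence it suffices to prove one statement of each symmetric pair.
\end{remark}

\section{A-priori bounds for the value functions}
This section does not use (C).

\begin{definition}
An \emph{upper barrier} is a minimum $w=\varphi_1\wedge\dots\wedge\varphi_m$ of smooth functions such that $w\ge h$ at $a$ and $b$, and such that for each $j$ there is an action $k_j\in A_2$ with
\begin{equation}\label{eq:barrier}
\sup_{u_1\in A_1}\mathcal G\varphi_j(\cdot,u_1,k_j)\le0\quad\text{on a neighbourhood of }\{\varphi_j=w\}.
\end{equation}
\emph{Lower barriers} are defined symmetrically, using maxima, actions $k_j\in A_1$, an infimum over $u_2$ and the reversed inequalities. Let $V^+$ be the pointwise infimum of the upper barriers and $V^-$ the pointwise supremum of the lower barriers.
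\end{definition}

Large constants are upper barriers, because $\delta>0$. The minimum of two upper barriers is again one, because the sets $\{\varphi_j=w\}$ can only shrink. The function $V^+$ is upper semicontinuous, and $V^+\ge h$ at $a$ and $b$.

\begin{lemma}\label{lem:verify}
Let $w$ be an upper barrier and $\varepsilon>0$. There are $\theta>0$ and a Borel map $k:\R\to A_2$ such that $J_T^{u_1u_2}(x;w)\le w(x)+\varepsilon$ for all $x\in[a,b]$, all stopping times $T$ and all pairs of controls that satisfy a.s.
\begin{equation}\label{eq:rule}
u^2_t=k(X_{n\theta})\quad\text{for }n\theta<t\le(n+1)\theta,\quad n=0,1,\dots
\end{equation}
\end{lemma}

\begin{proof}
Let $j(y)$ be the first index with $\varphi_j(y)=w(y)$, and set $k(y)=k_{j(y)}$. The sets $\{\varphi_j=w\}\cap[a,b]$ are compact and the drift is bounded. So for small $\theta$, the inequality in \eqref{eq:barrier} holds at every point of $[a,b]$ that can be reached from this set within time $\theta$ without a claim. Let $K\ge0$ bound all the $\mathcal G\varphi_j$, and put
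\[
\sigma_n=n\theta\wedge T\wedge\tau,\qquad Z_n=\int_0^{\sigma_n}e^{-\delta t}\zeta(X_t)\diff t+e^{-\delta\sigma_n}w(X_{\sigma_n}).
\]
Fix $n$ and let $B_j=\{n\theta<T\wedge\tau,\ j(X_{n\theta})=j\}\in\mathcal F_{n\theta}$. Outside these events $Z_{n+1}=Z_n$. On $B_j$ we have $w(X_{\sigma_n})=\varphi_j(X_{\sigma_n})$ and $w(X_{\sigma_{n+1}})\le\varphi_j(X_{\sigma_{n+1}})$. Dynkin's formula for $\varphi_j$, that is, the chain rule between claims and compensation of the jumps, gives
\[
\E[Z_{n+1}-Z_n]\le\sum_j\E\Bigl[\mathbf 1_{B_j}\int_{n\theta}^{\sigma_{n+1}}e^{-\delta t}\mathcal G\varphi_j(X_t,u^1_t,k_j)\diff t\Bigr]\le K\lambda\theta^2e^{-\delta n\theta}.
\]
Indeed, the integrand is nonpositive unless a claim arrives in $(n\theta,(n+1)\theta]$, which has probability at most $\lambda\theta$. Summing over the steps, we get for small $\theta$
\[
\E Z_n\le w(x)+\frac{K\lambda\theta^2}{1-e^{-\delta\theta}}\le w(x)+\varepsilon.
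\]
Let $n\to\infty$, using dominated convergence and \eqref{eq:dom}. The claim follows because $X_\tau\notin(a,b)$, so that $w(X_\tau)\ge h(X_\tau)$.
\end{proof}

\begin{corollary}\label{cor:bounds}
On $[a,b]$, both $\underline V$ and $\overline V$ lie between $V^-$ and $V^+$. More generally, for every stopping time $T$ and every Borel function $g$ with $V^-\le g\le V^+$, both
\begin{equation}\label{eq:DPP}
\inf_{\beta\in\Delta}\sup_{u_1\in\mathcal U_1}J_T^{u_1\beta(u_1)}(x;g)\quad\text{and}\quad
\sup_{\alpha\in\Gamma}\inf_{u_2\in\mathcal U_2}J_T^{\alpha(u_2)u_2}(x;g)
\end{equation}
lie in $[V^-(x),V^+(x)]$.
\end{corollary}

\begin{proof}
Player 2 can follow \eqref{eq:rule} in either game. Given $u_1$, the rule determines $u_2$ step by step, and the resulting map $u_1\mapsto u_2$ belongs to $\Delta$.

Given $\alpha\in\Gamma$, start from any $u^{(0)}\in\mathcal U_2$. Let $u^{(n+1)}$ equal $u^{(n)}$ up to time $n\theta$ and $k(X_{n\theta})$ afterwards, where $X$ is driven by $(\alpha(u^{(n)}),u^{(n)})$. The limit $u_2$ agrees with $u^{(n)}$ on $[0,n\theta]$, hence $\alpha(u_2)$ agrees with $\alpha(u^{(n)})$ there. Thus $(\alpha(u_2),u_2)$ satisfies \eqref{eq:rule}.

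By Lemma~\ref{lem:verify}, both expressions in \eqref{eq:DPP} are therefore at most $w(x)$ for every upper barrier $w$, provided that $g\le V^+$ or $T=\infty$. The lower bound is symmetric.
\end{proof}

In particular $V^-\le V^+$, and both are bounded, by the constant barriers.

\section{Characterization of the value functions}
It remains to show that $V^+=V^-$ on $(a,b)$. The argument is purely analytic.

\subsection{Viscosity property of the bounds}
\begin{definition}
A bounded function $v$ on $[a,b]$ is a \emph{relaxed subsolution at} $x\in[a,b]$ if
\[
\kappa v(x)\le H^{\eta}(x,\varphi'(x),v)\quad\text{for all }\eta>0
\]
whenever $\varphi$ is smooth and $v-\varphi$ has a local maximum at $x$. It is a \emph{relaxed supersolution at} $x$ if $\kappa v(x)\ge H^{-\eta}(x,\varphi'(x),v)$ for all $\eta>0$ whenever $v-\varphi$ has a local minimum at $x$.
\end{definition}

As usual for nonlocal equations, it is enough to use global test functions.

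\begin{lemma}\label{lem:test}
Let $v$ be bounded, and suppose that
\begin{equation}\label{eq:global}
\kappa\varphi(x)\le H^\eta(x,\varphi'(x),\varphi)
\end{equation}
for all $\eta>0$ and all smooth $\varphi\ge v$ with $\varphi(x)=v(x)$. Then $v$ is a relaxed subsolution at $x$.
\end{lemma}

\begin{proof}
Let $\varphi\ge v$ near $x$, with equality at $x$. Cover $[a,b]$ by relatively open intervals $U_0,\dots,U_m$ of length less than $\eta$, such that only $U_0$ contains $x$ and $v\le\varphi\le v(x)+\eta$ on $U_0$. With a subordinate smooth partition of unity $(\chi_l)$, set $\psi=\chi_0\varphi+\sum_{l\ge1}\chi_l\sup_{U_l}v$. Then $\psi\ge v$, $\psi=\varphi$ near $x$, and $\psi_i^\eta\le v_i^{2\eta}+\eta$. So \eqref{eq:global} for $\psi$ gives $\kappa v(x)\le H^{2\eta}(x,\varphi'(x),v)+\lambda\eta$. This suffices, since $\eta$ is arbitrary and $H^\eta$ is nondecreasing in $\eta$.
\end{proof}

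\begin{lemma}\label{lem:perron}
$V^+$ is a relaxed subsolution at every $x\in(a,b)$, and at an endpoint $x$ if $V^+(x)>h(x)$. Symmetrically, $V^-$ is a relaxed supersolution at every $x\in(a,b)$, and at an endpoint $x$ if $V^-(x)<h(x)$.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:global} fails for some $\eta$ and some smooth $\varphi\ge V^+$ with $\varphi(x)=V^+(x)$. Choose $k\in A_2$ that nearly attains the infimum in $H_2^\eta$. A claim occurring in a state $y$ with $|y-x|<\eta$ lands in the window around its landing point from $x$. Since $\varphi$, $\varphi'$ and $\zeta$ are continuous, there are $\gamma>0$ and an open neighbourhood $U$ of $x$ such that
\[
\mathcal G\varphi(y,u_1,k)\le-\gamma\quad\text{for all }y\in U,\ u_1\in A_1.
\]
We may assume that $U$ contains no endpoint other than possibly $x$. Fix $t>0$ with $(y-x)^2>t$ for $y\in[a,b]\setminus U$, and let
\[
\psi(y)=\varphi(y)+s\bigl((y-x)^2-t\bigr).
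\]
For small $s>0$ we have $\mathcal G\psi(\cdot,u_1,k)\le0$ on $U$ for all $u_1$, and $\psi\ge h$ at both endpoints.

On the compact set $[a,b]\setminus U$ we have $\psi>V^+$. Near each of its points, some upper barrier is therefore less than $\psi$. Taking a finite minimum, we find one upper barrier $w$ with $w<\psi$ on the whole set. Then $w\wedge\psi$ is an upper barrier, although $\psi(x)<V^+(x)$. This contradiction proves \eqref{eq:global}, and Lemma~\ref{lem:test} applies.
\end{proof}

\subsection{Comparison of sub- and supersolutions}
We double the variables, as \citet{ET} do. At the endpoints we shift the penalty inwards, a device of \citet{Soner}; see \citet{Kats} for its use with semicontinuous functions. We also use Hahn's insertion theorem: if $f_1\le f_2$ are real functions on a metric space, $f_1$ upper and $f_2$ lower semicontinuous, then a continuous function lies between them \citep[see][]{Tong}.

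\begin{theorem}\label{thm:comp}
Assume (C). Let $\vsub$ and $\vsup$ be bounded on $[a,b]$ and upper and lower semicontinuous, respectively. Let $\vsub$ be a relaxed subsolution and $\vsup$ a relaxed supersolution on $(a,b)$. At each endpoint $z$ with $\vsub(z)>\vsup(z)$, assume the following, where limits are taken from within $(a,b)$.
\begin{enumerate}
\item[(B1)] If $\vsub(z)>h(z)$, then $\vsub$ is a relaxed subsolution at $z$. Otherwise $\vsub(z)=\limsup_{y\to z}\vsub(y)$.
\item[(B2)] If $\vsup(z)<h(z)$, then $\vsup$ is a relaxed supersolution at $z$. Otherwise $\vsup(z)=\liminf_{y\to z}\vsup(y)$.
\end{enumerate}
Then $\vsub\le\vsup$ on $[a,b]$.
\end{theorem}

\begin{proof}
Suppose that $M=\max(\vsub-\vsup)>0$, attained at $z$. Choose $f\in C[a,b]$ with
\begin{equation}\label{eq:insert}
\vsub-M\le f\le\vsup.
\end{equation}
Both inequalities are equalities at $z$, and they hold on all of $\R$ for the extended functions. We choose $\xi_n,\xi_n'\to z$ with $\vsub(\xi_n)-\vsup(\xi'_n)\to M$, according to three exclusive cases.
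\begin{enumerate}[(I)]
\item If $z$ is an endpoint and $\vsub(z)\le h(z)$, take $\xi_n\in(a,b)$ and $\xi_n'=z$, by (B1).
\item If $z$ is an endpoint and $\vsup(z)\ge h(z)$, take $\xi_n=z$ and $\xi_n'\in(a,b)$, by (B2).
\item Otherwise take $\xi_n=\xi'_n=z$.
\end{enumerate}
Put $d_n=\xi_n-\xi_n'$, and let $(x_n,y_n)$ maximize
\[
\vsub(x)-\vsup(y)-(x-z)^2-\nu_n(x-y-d_n)^2
\]
over $[a,b]^2$. Comparison with $(\xi_n,\xi_n')$ bounds $\nu_n(x_n-y_n-d_n)^2$ independently of $\nu_n$. We take $\nu_n$ so large that $x_n-y_n\to0$ and that $x_n-y_n$ has the sign of $d_n$ in cases (I) and (II). The same comparison and \eqref{eq:insert} give
\[
M+o(1)+(x_n-z)^2\le\vsub(x_n)-\vsup(y_n)\le M+f(x_n)-f(y_n).
\]
Hence $x_n,y_n\to z$ and $\vsub(x_n)-\vsup(y_n)\to M$.

The sign condition ensures $x_n\ne z$ in case (I) and $y_n\ne z$ in case (II). So in every case, for large $n$, the subsolution inequality holds at $x_n$ and the supersolution inequality at $y_n$. The slopes are $p_n+2(x_n-z)$ and $p_n$, where $p_n=2\nu_n(x_n-y_n-d_n)$. Choose $\eta_n\downarrow0$, with $2\eta_n<|x_n-y_n|$ in cases (I) and (II). Subtracting the two inequalities yields
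\[
\kappa M\le D_1^n+D_2^n+o(1),\qquad D_i^n=H_i^{\eta_n}(x_n,p_n,\vsub)-H_i^{-\eta_n}(y_n,p_n,\vsup).
\]
We claim that $\limsup_nD_i^n\le\lambda_iM$, which contradicts $\kappa>\lambda$. We treat $i=1$; for $i=2$ the roles of $a$ and $b$ are exchanged.

Let first $z\ne a$, and fix $\eta>0$. For large $n$ and all $s\ge0$, the $\eta_n$-windows around $x_n-s$ and $y_n-s$ lie in the $\eta$-window around $z-s$. By \eqref{eq:insert},
\[
D_1^n\le\lambda_1M+H_1^\eta(z,p_n,f)-H_1^{-\eta}(z,p_n,f),
\]
and the claim follows from (C).

Now let $z=a$. It suffices to show that $\vsub(x')-\vsup(y')\le M+o(1)$, uniformly over all $x',y'\le b$ for which $x'-y'$ is within $2\eta_n$ of $x_n-y_n$. If both points lie in $[a,b]$, or both lie below $a$, this follows from \eqref{eq:insert} and the uniform continuity of $f$ or $h$ there. If $x'<a\le y'$, we are not in case (I), where $x'>y'$. Thus $h(a)<\vsub(a)=f(a)+M$ and
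\[
\vsub(x')-\vsup(y')\le h(a)-f(a)+o(1)\le M+o(1).
\]
If $y'<a\le x'$, we are not in case (II). Thus $f(a)=\vsup(a)<h(a)$ and
\[
\vsub(x')-\vsup(y')\le f(a)+M-h(a)+o(1)\le M+o(1).\qedhere
\]
\end{proof}

\subsection{Dynamic programming and uniqueness}
\begin{theorem}\label{thm:main}
Assume (C). There is a function $V\in C[a,b]$ with the following properties.
\begin{enumerate}[(i)]
\item $\underline V=\overline V=V$ on $(a,b)$.
\item For every $x\in(a,b)$ and every stopping time $T$,
\begin{align*}
\underline V(x)&=\inf_{\beta\in\Delta}\sup_{u_1\in\mathcal U_1}J_T^{u_1\beta(u_1)}(x;\underline V),\\
\overline V(x)&=\sup_{\alpha\in\Gamma}\inf_{u_2\in\mathcal U_2}J_T^{\alpha(u_2)u_2}(x;\overline V).
\end{align*}
The same holds with $V$ in place of $\underline V$ and $\overline V$.
\item $V$, $\underline V$ and $\overline V$ are viscosity solutions of both equations \eqref{eq:BI}.
\item If $\vsub,\vsup\in C[a,b]$ are a viscosity subsolution and a viscosity supersolution with $\vsub\le\vsup$ at $a$ and $b$, then $\vsub\le\vsup$ on $[a,b]$. In particular, $V$ is the only viscosity solution in $C[a,b]$ with boundary values $V(a)$ and $V(b)$.
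\end{enumerate}
\end{theorem}

\begin{proof}
Define $\vsub$ as $V^+$, except that at an endpoint $z$ with $V^+(z)=h(z)$ we lower the value to the upper limit of $V^+$ from within $(a,b)$. Such a redefinition is familiar from \citet{BaPe}. The function $\vsub$ is upper semicontinuous.

Let $x$ be an interior point or an endpoint with $V^+(x)>h(x)$. Then $\vsub=V^+$ near $x$, and we claim that $H^\eta(x,p,\vsub)=H^\eta(x,p,V^+)$ for small $\eta$. Consider the windows in $H_1^\eta$. One that contains $a$ also contains the points just below $a$, so lowering the value $h(a)$ at $a$ does not change the supremum over it. If the value at $b$ was lowered, then $x<b$, and for $\eta<b-x$ no window contains $b$. The same reasoning applies to $H_2^\eta$. By Lemma~\ref{lem:perron}, $\vsub$ is therefore a relaxed subsolution on $(a,b)$ that satisfies (B1) at both endpoints.

Construct $\vsup\ge V^-$ symmetrically. Theorem~\ref{thm:comp} gives $\vsub\le\vsup$. Conversely, $\vsup=V^-\le V^+=\vsub$ on $(a,b)$, and $\vsup\le\vsub$ extends to the endpoints by semicontinuity. Hence $V:=\vsub=\vsup$ is continuous, and $V^-\le V\le V^+$ with equality on $(a,b)$. Statements (i) and (ii) now follow from Corollary~\ref{cor:bounds}.

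For (iii), let $\varphi$ be smooth and touch one of the three functions from above at $x\in(a,b)$. Then $\varphi\ge V$ on $[a,b]$ by (i) and continuity, so
\[
\kappa\varphi(x)\le H^\eta(x,\varphi'(x),V)\le H^\eta(x,\varphi'(x),\varphi).
\]
As $\eta\downarrow0$, the right-hand side tends to $\mathcal I\varphi(x)+\kappa\varphi(x)$, by \eqref{eq:between} and (C). Thus $\mathcal I\varphi(x)\ge0$. The supersolution property is symmetric.

Finally, by \eqref{eq:between} and Lemma~\ref{lem:test}, viscosity sub- and supersolutions are relaxed ones on $(a,b)$. So (iv) is a special case of Theorem~\ref{thm:comp}.
\end{proof}

\begin{remark}
The boundary values $V(a)$ and $V(b)$ are the limits of the value from the interior. We do not claim that they equal the values of games started exactly at $a$ or $b$. They need not be known in advance: by Theorem~\ref{thm:comp}, $V$ is the only continuous viscosity solution that satisfies (B1) and (B2) at both endpoints.
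\end{remark}

\section{Examples}
By Remark~\ref{rem:sym}, it is enough to check (C) for $i=1$. Fix $f\in C[a,b]$ and $x\in(a,b]$, and write $d=x-a$ and $Q^{\pm\eta}(u)=\lambda_1\E f_1^{\pm\eta}(x-r(Y^1,u))$. The extension of $f$ is uniformly continuous on $(-\infty,a)$ and on $[a,b]$. Hence there is a constant $K$ such that, uniformly in $u$ as $\eta\downarrow0$,
\begin{equation}\label{eq:osc}
Q^{\eta}(u)-Q^{-\eta}(u)\le K\,\mathbb P\bigl(|r(Y^1,u)-d|<\eta\bigr)+o(1).
\end{equation}

\subsection{Proportional reinsurance}
\begin{lemma}
If no retained claim $r(Y^i,u)$, $u\in A_i$, has an atom in $(0,b-a]$, then (C) holds. This is the case for $r(y,u)=uy$ and $A_i\subset[0,1]$.
\end{lemma}

\begin{proof}
If $u_n\to u$ and $\eta_n\to0$, then Fatou's lemma gives
\[
\limsup_n\mathbb P\bigl(|r(Y^1,u_n)-d|<\eta_n\bigr)\le\mathbb P\bigl(r(Y^1,u)=d\bigr)=0.
\]
Since $A_1$ is compact, the right-hand side of \eqref{eq:osc} tends to zero uniformly in $u$.
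\end{proof}

\subsection{Excess of loss reinsurance}
\begin{lemma}
Let $r(y,u)=\min(y,u)$ and $A_i=[0,m_i]$ with $b-a<m_i\le\infty$, and let $c_1,c_2$ be strictly increasing. Then (C) holds.
\end{lemma}

\begin{proof}
For each $u$ and $p$ we need an action $u'$ with
\[
c_1(u)p+Q^\eta(u)\le c_1(u')p+Q^{-\eta}(u')+o(1),
\]
uniformly in $u$ and $p$. If $|u-d|\ge\eta$, the probability in \eqref{eq:osc} is at most $\mathbb P(|Y^1-d|<\eta)=o(1)$, so $u'=u$ works.

Let $|u-d|<\eta$. The $Q^{\pm\eta}$ are uniformly bounded for $\eta\le1$, and $c_1(0)<c_1(d)<c_1(m_1)$. So there is $P$ such that, for small $\eta$ and $|p|>P$, one of $u'=0$ and $u'=m_1$ works.

For $|p|\le P$, take $u'=d-\eta$ if $f(a)\ge h(a)$, and $u'=d+\eta$ otherwise. The drift term changes by $o(1)$. Claims $Y^1\le d-\eta$ are retained in full under both actions, and their windows lie in $(a,b]$. Claims with $|Y^1-d|<\eta$ contribute $o(1)$. For $Y^1\ge d+\eta$ we have
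\[
f_1^\eta(x-u)\le\max\{f(a),h(a)\}+o(1)=f_1^{-\eta}(x-u')+o(1).
\]
Hence $Q^\eta(u)\le Q^{-\eta}(u')+o(1)$.
\end{proof}

The two lemmas cover all the examples in Section 5 of \citet{ET}.

\subsection{Fixed retention levels}\label{sec:counter}
Condition (C) cannot be dropped from Theorem~\ref{thm:main}. Take $[a,b]=[0,3/2]$, $\delta=\lambda_1=\lambda_2=1$, $\zeta\equiv1$ and $h\equiv0$. Let the claims be uniform on $[2,3]$, and let $r(y,u)=\min(y,u)$, $A_1=\{1\}$, $A_2=\{2\}$ and $c_1(1)=c_2(2)$. These data satisfy the hypotheses stated by \citet{ET}.

The process has no drift and jumps by $-1$ or $+2$, each at rate one. From $x<1$ the first claim ends the game. From $x\ge1$ a downward jump leads to $[0,1/2]$ and an upward jump ends the game. Therefore
\[
\underline V(x)=\overline V(x)=
\begin{cases}
1/3,&0\le x<1,\\
4/9,&1\le x\le3/2.
\end{cases}
\]
The value is discontinuous at an interior point. Moreover, the constant $\varphi=4/9$ touches it from above at $x=1$, while $\mathcal I\varphi(1)=1-3\cdot\frac49<0$. So it is not a viscosity subsolution of \eqref{eq:BI}.

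\begin{thebibliography}{99}

\bibitem[Ancona and Bressan(2007)]{AB}
F.~Ancona and A.~Bressan. Nearly time optimal stabilizing patchy feedbacks. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 24:279--310, 2007.

\bibitem[Barles and Perthame(1990)]{BaPe}
G.~Barles and B.~Perthame. Comparison principle for Dirichlet-type Hamilton-Jacobi equations and singular perturbations of degenerated elliptic equations. \emph{Appl. Math. Optim.}, 21:21--44, 1990.

\bibitem[Bayraktar and S\^{\i}rbu(2013)]{BS}
E.~Bayraktar and M.~S\^{\i}rbu. Stochastic Perron's method for Hamilton-Jacobi-Bellman equations. \emph{SIAM J. Control Optim.}, 51:4274--4294, 2013.

\bibitem[Biswas(2012)]{Biswas}
I.~H. Biswas. On zero-sum stochastic differential games with jump-diffusion driven state: a viscosity solution framework. \emph{SIAM J. Control Optim.}, 50:1823--1858, 2012.

\bibitem[Bressan and Priuli(2008)]{BP}
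A.~Bressan and F.~S. Priuli. Nearly optimal patchy feedbacks. \emph{Discrete Contin. Dyn. Syst.}, 21:687--701, 2008.

\bibitem[Buckdahn et~al.(2010)]{BHL}
R.~Buckdahn, Y.~Hu and J.~Li. Integral-partial differential equations of Isaacs' type related to stochastic differential games with jumps. arXiv:1004.2752, 2010.

\bibitem[Enzi and Thonhauser(2025)]{ET}
L.~Enzi and S.~Thonhauser. Optimal reinsurance in a competitive market. arXiv:2503.20555, 2025.

\bibitem[Fleming and Souganidis(1989)]{FS}
W.~H. Fleming and P.~E. Souganidis. On the existence of value functions of two-player, zero-sum stochastic differential games. \emph{Indiana Univ. Math. J.}, 38:293--314, 1989.

\bibitem[Ishii(1987)]{Ishii}
H.~Ishii. Perron's method for Hamilton-Jacobi equations. \emph{Duke Math. J.}, 55:369--384, 1987.

\bibitem[Katsoulakis(1994)]{Kats}
M.~A. Katsoulakis. Viscosity solutions of second order fully nonlinear elliptic equations with state constraints. \emph{Indiana Univ. Math. J.}, 43:493--519, 1994.

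\bibitem[Krasovskii and Subbotin(1988)]{KS}
N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, New York, 1988.

\bibitem[Liang and Young(2020)]{LY}
X.~Liang and V.~R. Young. Minimizing the discounted probability of exponential Parisian ruin via reinsurance. \emph{SIAM J. Control Optim.}, 58:937--964, 2020.

\bibitem[Rokhlin(2014)]{Rokhlin}
D.~B. Rokhlin. Verification by stochastic Perron's method in stochastic exit time control problems. \emph{J. Math. Anal. Appl.}, 419:433--446, 2014.

\bibitem[S\^{\i}rbu(2014)]{Sirbu14}
M.~S\^{\i}rbu. Stochastic Perron's method and elementary strategies for zero-sum differential games. \emph{SIAM J. Control Optim.}, 52:1693--1711, 2014.

\bibitem[S\^{\i}rbu(2015)]{Sirbu15}
M.~S\^{\i}rbu. Asymptotic Perron's method and simple Markov strategies in stochastic games and control. \emph{SIAM J. Control Optim.}, 53:1713--1733, 2015.

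\bibitem[Soner(1986)]{Soner}
H.~M. Soner. Optimal control with state-space constraint I, II. \emph{SIAM J. Control Optim.}, 24:552--561 and 1110--1122, 1986.

\bibitem[Taksar and Zeng(2011)]{TZ}
M.~Taksar and X.~Zeng. Optimal non-proportional reinsurance control and stochastic differential games. \emph{Insurance Math. Econom.}, 48:64--71, 2011.

\bibitem[Tong(1952)]{Tong}
H.~Tong. Some characterizations of normal and perfectly normal spaces. \emph{Duke Math. J.}, 19:289--292, 1952.

\end{thebibliography}

\end{document}
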